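# Coherent Decomposition of Probabilities of Causation with Any Number of Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-specific probabilities of necessity and sufficiency (PNS) divide the total PNS among the pathways from treatment to outcome. The existing division credits a mediator with different amounts depending on which other mediators are recorded. We call a division coherent if it is free of this dependence. For a continuous treatment and smooth increasing mechanisms, we prove that exactly one division is coherent. It applies the chain rule at the dose where each subject's outcome crosses the threshold. We require that shares be nonnegative, sum to one, and vanish on paths without influence, but assume no linearity, symmetry, or continuity. The result has an exact quantitative form: the least instability of a rule that reports given shares equals their total variation distance from the chain-rule shares. Uniqueness persists when all mediators are scalar. For a binary treatment, every rule is as unstable as possible at every subject. We also give an identification formula for the coherent decomposition.

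## 1 Introduction

Probabilities of causation measure whether a treatment was necessary or sufficient for an event (Pearl, 1999; Tian and Pearl, 2000). Mediation analysis asks along which pathways the treatment acted (Wright, 1934; Pearl, 2001; Avin et al., 2005; Daniel et al., 2015). Rubinstein et al. (2024) and Kawakami and Tian (2025a) combined the two for one mediator. Kawakami and Tian (2025b) then divided the total PNS (T-PNS) among the four paths formed by a mediator $M$ and a later mediator $N$.

Their division agrees with the one-mediator analysis when $N$ is ignored: the two paths through $M$ add up to the natural indirect PNS (NI-PNS) of $M$. The same is not true when $M$ is ignored. In their simulation model, the two paths through $N$ add up to $0.231$, while an analyst who records only $N$ obtains $0.293$. Both numbers are true counterfactual probabilities, so the gap does not come from confounding. Since every study omits some mediators, we ask:

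> **(Q1).** *Can T-PNS be divided among paths so that the part passing through given mediators does not depend on which others are recorded?*
>
> **(Q2).** *If a division lacks this property, how much must its answers change?*
>
> **(Q3).** *Is such a division possible for a binary treatment?*

We answer (Q1) and (Q2) in Theorem 4.1. For regular responses to a continuous treatment, exactly one division has the property. Any other division must change by at least its distance from this one, and the bound is attained. Theorem 4.2 proves uniqueness and stability using only scalar mediators. Three such mediators already determine the split into direct and indirect parts, whereas two do not. Theorem 4.3 answers (Q3) negatively. Finally, we give an identification formula and return to the simulation model.

## 2 Background and Notation

We fix a real threshold $y$, a covariate value $c$, and the contrast $x'=0$, $x=1$. Unless stated otherwise, the treatment can take every dose in $[0,1]$. We write $\mathbb I(\cdot)$ for an indicator and $\mathbf 0,\mathbf 1$ for constant vectors. Vectors are ordered coordinatewise. For probability vectors, $\|b-b'\|=\frac12\sum_p|b_p-b'_p|$ is the total variation distance.

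**Structural causal models (SCM) and nested counterfactuals.** We consider the SCM
$$
M^j:=f_j(X,M^1,\dots,M^{j-1},U_j)\quad(1\le j\le k),\qquad Y:=f_{k+1}(X,M^1,\dots,M^k,U_{k+1}).
$$
Mediators may be vectors, and the exogenous variables may be dependent. A *subject* is a value of $(U_1,\dots,U_{k+1})$, which we suppress.

We identify a path from $X$ to $Y$ with the set $p\subseteq\{1,\dots,k\}$ of its mediators, and write $\mathcal P_k$ for the set of all $2^k$ paths. A vector $z\in[0,1]^{\mathcal P_k}$ assigns a dose to each path. For $q\subseteq\{j+1,\dots,k\}$, define recursively
$$
M^j[q]=f_j\big(z_{\{j\}\cup q},M^1[\{j\}\cup q],\dots,M^{j-1}[\{j\}\cup q]\big).
$$
The subject's nested counterfactual outcome is
$$
g(z)=f_{k+1}\big(z_\emptyset,M^1[\emptyset],\dots,M^k[\emptyset]\big).
$$
Thus $g(t\mathbf 1)=Y_t$. For $k=2$, $g$ is the function $Y_{x,M_{x'},N_{x'',M_{x'''}}}$ of four doses used by Kawakami and Tian (2025b).

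Every function of $z$ arises in this way. Indeed, if $M^j:=(X,M^1,\dots,M^{j-1})$, the inputs of $f_{k+1}$ list each $z_p$ exactly once.

**Ignoring mediators.** To keep only the mediators in $S$, we substitute the equations of the others into their children. Paths that meet $S$ in the same set then receive the same dose. The nested counterfactual of the reduced model is therefore
$$
g^S(w)=g\big((w_{p\cap S})_{p\in\mathcal P_k}\big). \tag{1}
$$
For a probability vector $b$ on $\mathcal P_k$, we put $b^S_q=\sum_{p:\,p\cap S=q}b_p$. The retained mediators are renumbered in causal order.

**Path-specific PNS.** The total PNS is $\mathbb P(Y_0<y\le Y_1\mid\mathcal E,C=c)$, where $\mathcal E$ is optional evidence. When $g$ is nondecreasing, the definition of Kawakami and Tian (2025b) raises the four doses from $0$ to $1$ in the order
$$
X\to M\to Y,\quad X\to M\to N\to Y,\quad X\to N\to Y,\quad X\to Y.
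$$
It assigns the subject to the path at which the outcome first reaches $y$. Their Proposition 3.2 is the agreement under ignoring $N$ mentioned above.

**Chain-rule attributions.** Dividing an effect by partial derivatives is an old idea. It underlies path coefficients (Wright, 1934), the value of Aumann and Shapley (1974), integrated gradients (Sundararajan et al., 2017), and conductance (Dhamdhere et al., 2018). The closest work in mediation is Kawakami and Tian (2026). They integrate local direct and indirect effects on the mean, and show that the results are skew-symmetric and additive over dose intervals. Those properties concern a change of contrast, while ours concerns a change of mediators.

The characterizations of such methods known to us assume a relation between the attributions of different outcome functions. Billera and Heath (1982) and Mirman and Tauman (1982) assume additivity. Sprumont (2005) combines additivity with invariance to merging, and Young (1985) assumes monotonicity in the partial derivatives. Our requirements mention neither addition nor derivatives. Other forms of consistency across causal graphs are studied by Wang et al. (2021) and Gao and Zhao (2024).

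## 3 Coherent Path-Specific PNS

PNS concerns the event $Y\ge y$. We therefore describe a subject by the nested counterfactuals in which this event occurs.

**Definition 3.1 (Tables).** A subject's *table* is $\phi(z)=\mathbb I(g(z)\ge y)$. We write $\phi^S$ for the table of $g^S$. A path $p$ is *null* if $\phi$ does not depend on $z_p$. We use three classes of tables.

1. A table is *regular* if it comes from a continuous nondecreasing $g$ such that, for some $T\in(0,1)$, $g(T\mathbf 1)=y$ and $g$ is differentiable at $T\mathbf 1$ with nonzero gradient.
2. It is *smooth* if, in addition, $g$ is $C^\infty$ near the cube and each partial derivative is either positive on the cube or identically zero.
3. It is *scalar* if, in addition, $g$ comes from an SCM with real-valued mediators and $C^\infty$ mechanisms, each of whose partial derivatives is positive or identically zero on the relevant ranges.

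Each class is closed under ignoring mediators. Monotonicity here is in the doses. It does not restrict how the mechanisms depend on the exogenous variables.

**Definition 3.2 (Decomposition rules).** A *rule* $s$ on a class assigns to each table $\phi$ in the class a probability vector $s(\phi)$ on its paths that vanishes on null paths. When the expectation exists, its path-specific PNS is
$$
\mathrm{PNS}^p_s=\mathbb E\big[\mathbb I(Y_0<y\le Y_1)\,s_p(\phi)\mid\mathcal E,C=c\big].
$$

These quantities are nonnegative and sum to T-PNS. The condition on null paths is a subject-level form of the sharp null criterion of Miles (2023). Raising the doses in any fixed order gives a rule, and so does any Shapley-type average over orders.

**Definition 3.3 (Instability and coherence).** The *instability* of $s$ at $\phi$ is
$$
\Delta(s;\phi)=\sup\big\{\|s(\psi)^S-s(\phi)\|:\ \psi\text{ is in the class and }\psi^S=\phi\big\}.
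$$
The rule is *coherent* if $\Delta(s;\phi)=0$ for every $\phi$.

Thus $\Delta(s;\phi)$ is the largest change in the reported shares that recording more mediators can cause. A single subject is itself an SCM with degenerate noise. Hence coherence is necessary, as well as sufficient, for the path-specific PNS to agree across choices of mediators in every SCM over the class.

**Definition 3.4 (Crossing rule).** For a regular table, put
$$
a_p(\phi)=\frac{\partial_pg(T\mathbf 1)}{\sum_q\partial_qg(T\mathbf 1)}. \tag{2}
$$

Here $T$ is the least dose that produces the event for this subject. With scalar mediators, the numerator is the product of the derivatives along the edges of $p$, evaluated under dose $T$.

**Proposition 3.1.** *The vector $a(\phi)$ depends only on $\phi$, and $a$ is a coherent rule on each of the three classes.*

All proofs are in Appendix A.

**Remark.** Each of the four paths of a two-mediator model has an edge that no other path uses. Insert a new mediator on that edge which copies its input. Coherence then equates the share of the path with the share of the new mediator analyzed alone. A coherent extension of NI-PNS would therefore have to be the path-deactivation quantity PNS′ of Kawakami and Tian (2025b), which they reject because it does not sum to T-PNS. So (Q1) requires changing even the one-mediator definition.

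## 4 Characterization of Coherent Decompositions

In this section, we show that the crossing rule is the only coherent rule, and we examine the limits of this result.

**A refinement on which all rules agree.** The main step embeds any subject in a larger model where the null paths alone nearly determine the average answer.

**Lemma 4.1.** *Let $\phi$ be a regular table with $k\ge1$ mediators, and let $\delta>0$. There are $n$ and a regular table $\psi$ with $nk$ mediators, in consecutive blocks $S_1,\dots,S_n$ of size $k$, with the following properties.*

*(1) $\psi^{S_i}=\phi$ for every $i$.*

*(2) Every probability vector $b$ that vanishes on the null paths of $\psi$ satisfies*
$$
\Big\|\frac1n\sum_{i=1}^n b^{S_i}-a(\phi)\Big\|\le\delta .
$$

*If $\phi$ is smooth, then $\psi$ can be chosen smooth.*

A path of the large model is a word whose $i$-th letter is the route it takes through block $i$. We construct $\psi$ so that the letter frequencies of every non-null word are close to $a(\phi)$. The difficulty is to do this while reproducing the whole table $\phi$ on every block.

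**Theorem 4.1 (Uniqueness and exact instability).** *Work in the class of regular tables or in the class of smooth tables. Every rule $s$ satisfies, at every $\phi$,*
$$
\Delta(s;\phi)\ \ge\ \|s(\phi)-a(\phi)\|. \tag{3}
$$
*For every $\phi$ and every probability vector $b$ vanishing on its null paths,*
$$
\min_{s:\ s(\phi)=b}\Delta(s;\phi)=\|b-a(\phi)\|. \tag{4}
$$
*In particular, the crossing rule is the only coherent rule.*

Equation (4) says that reporting shares other than $a(\phi)$ has an exact cost. No choice of definitions for larger graphs can reduce it.

**Corollary 4.1.** *In either class, $\sup_\phi\Delta(s;\phi)=1$ if*

*(1) $s$ assigns every subject to a single path, or*

*(2) $s$ uses only counterfactuals whose doses lie in a fixed finite set.*

The definitions of Kawakami and Tian (2025b) have both features. They leave the extension to arbitrary graphs open. Any rule that extends them and keeps either feature has the largest possible worst-case instability.

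**Scalar mediators.** Lemma 4.1 uses many vector-valued mediators. A rule meant only for real-valued mediators faces fewer constraints, but it is still determined.

**Theorem 4.2 (Scalar mediators).** *Let $s$ be a rule on scalar tables, and let $\varepsilon\ge0$.*

*(1) Suppose that in every table with three mediators, ignoring any two changes the share through the third by at most $\varepsilon$. Then $\|s(\phi)-a(\phi)\|\le270\varepsilon$ for every table with one mediator.*

*(2) Suppose that $\Delta(s;\phi)\le\varepsilon$ for every scalar table. Then, for every scalar table and every path $p$,*
$$
|s_p(\phi)-a_p(\phi)|\le(272+2|p|)\,\varepsilon .
$$

*In particular, the crossing rule is the only coherent rule on scalar tables.*

The number three in part (1) cannot be lowered.

**Proposition 4.1 (Two mediators).** *There is a coherent rule on the nondecreasing tables with $\phi(\mathbf 0)=0$, $\phi(\mathbf 1)=1$, and at most two mediators. It uses only the doses $0$ and $1$, and its one-mediator shares lie in $\{0,\frac12,1\}$.*

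Uniqueness is therefore invisible in a two-mediator analysis. The pattern resembles the role of dimension three in the theorem of Gleason (1957), although we do not use that theorem.

**Binary treatment.** A *binary table* is a nondecreasing function $\phi:\{0,1\}^{\mathcal P_k}\to\{0,1\}$ with $\phi(\mathbf 0)=0$ and $\phi(\mathbf 1)=1$. Definitions 3.2 and 3.3 apply unchanged. In this class, a refinement can force any answer.

**Theorem 4.3 (Binary treatment).** *Let $\phi$ be a binary table with $k\ge1$ mediators, and let $b^*$ be any probability vector on $\mathcal P_k$. For every $\delta>0$, some binary table $\psi$ satisfies (1) and (2) of Lemma 4.1 with $b^*$ in place of $a(\phi)$. Consequently, every rule on binary tables satisfies*
$$
\Delta(s;\phi)=1-\min_p s_p(\phi)\ \ge\ 1-2^{-k},
$$
*which is the largest distance from $s(\phi)$ to any probability vector.*

**Remark.** Neither differentiability nor monotonicity can simply be dropped from Definition 3.1.

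First, let three mediators copy $X$, and let $Y$ be their median. Each mediator is null when analyzed alone, so a coherent rule gives all three share zero. But the direct path of the full model is also null. For binary $X$, this example is a relative of the impossibility theorem of van den Brink (2012) for cooperative games.

Second, let $M:=X$, $N:=X$, and $Y:=M+N-X$. Each mediator receives the whole share when analyzed alone, but the path through both is null. Hence no coherent rule exists once such inhibitory paths are admitted.

## 5 Identification of Coherent Path-Specific PNS

We next check that the quantity selected by Theorem 4.1 can be learned from data. The argument adapts known techniques. It applies the derivative identity of Hoderlein and Mammen (2007) along each edge. See Chesher (2003) for triangular systems, and Kawakami and Tian (2026) for mean effects with one mediator.

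Write $(V_0,\dots,V_{k+1})=(X,M^1,\dots,M^k,Y)$, and let $F_j(\cdot\mid v_{<j})$ be the distribution function of $f_j(v_{<j},U_j)$. All statements are conditional on $C=c$, and we take $\mathcal E=\emptyset$.

**Assumption 5.1.**

1. The variables $X,U_1,\dots,U_{k+1}$ are independent.
2. The $V_j$ are real-valued and have a positive joint density. Each $F_j$ is $C^1$ jointly in its arguments.
3. Each $f_j(\cdot,u)$ is $C^1$ and nondecreasing. On every compact set, the supremum of $|\nabla f_j(\cdot,U_j)|$ is integrable.
4. Almost surely, $dY_t/dt>0$ on $[0,1]$.

Under this assumption, $F_j$ is the continuous version of the observed conditional distribution function.

**Proposition 5.1.** *Suppose Assumption 5.1 holds. Put $\kappa_j=-\partial F_j/\partial v_i$ if $V_i\to V_j$ is an edge of $p$, and $\kappa_j=\partial F_j/\partial v_j$ if $V_j$ is not on $p$. For almost every $y$,*
$$
\mathrm{PNS}^p_a=\int_0^1\!\int_{\mathbb R^k}\prod_{j=1}^{k+1}\kappa_j(v_j\mid v_{<j})\Big|_{v_{k+1}=y}\,dv_1\cdots dv_k\,dv_0. \tag{5}
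$$
*The left side is continuous in $y$, so it is identified for every $y$.*

No monotonicity in the exogenous variables is needed. Kawakami and Tian (2025b) require such monotonicity, but do not require a continuous treatment or increasing mechanisms. The two sets of assumptions are therefore not nested.

## 6 Numerical Illustration

**Setting.** At $c=0$, the simulation model of Kawakami and Tian (2025b) is
$$
M:=X+U_M,\qquad N:=X+M+U_N,\qquad Y:=X+M+N+U_Y,
$$
with independent standard normal errors and $y=0$. Then $g(z)=\sum_pz_p+\xi$, where $\xi$ is normal with mean $0$ and variance $6$. Hence T-PNS equals $\mathbb P(0<-\xi\le4)=0.449$.

**Results.** Their rule assigns the intervals $(0,1]$, $(1,2]$, $(2,3]$, $(3,4]$ of $-\xi$ to the four paths, in the order given in Section 2. With $M$ ignored, it assigns $(0,2]$ to $N$. The crossing rule gives every path the share $1/4$. The following values are computed from the normal distribution function.

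| Quantity | Kawakami and Tian | Crossing rule |
|---|---|---|
| $X\to M\to Y$ | 0.158 | 0.112 |
| $X\to M\to N\to Y$ | 0.134 | 0.112 |
| $X\to N\to Y$ | 0.097 | 0.112 |
| $X\to Y$ | 0.059 | 0.112 |
| Through $N$, with $M$ recorded | 0.231 | 0.224 |
| Through $N$, with $M$ ignored | 0.293 | 0.224 |

In this model, one refinement serves all subjects. It is $4\lambda\cdot z+\xi$, with $\lambda$ from Lemma A.1 applied to the uniform vector. Take any rule that extends their definition to its $2n$ mediators. On some block, this rule reports at least $(1/4-\delta)\times\text{T-PNS}$ for the direct path. That is about $0.112$, against $0.059$ when the same two mediators are analyzed alone.

## 7 Conclusion

Requiring that path-specific PNS not depend on which other mediators are recorded determines it uniquely. Every other rule is unstable by at least its distance from the crossing rule. For a binary treatment, no rule is stable, so a path-specific PNS should be reported together with the list of mediators that defines it.

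Our results concern rules that depend on a subject only through the table. For a vector treatment, they apply after a curve of doses from $x'$ to $x$ is chosen, and the answer can depend on that curve. We have not determined the best constants in Theorem 4.2.

## Appendix A: Proofs

### A.1 The crossing rule

**Proof of Proposition 3.1.** The function $t\mapsto g(t\mathbf 1)$ is nondecreasing and has positive derivative at $T$. Hence $T=\min\{t:\phi(t\mathbf 1)=1\}$, which depends only on $\phi$.

For a direction $d$ and all small $\eta>0$, the value $\phi(T\mathbf 1+\eta d)$ is $1$ if $a\cdot d>0$ and $0$ if $a\cdot d<0$. Two distinct probability vectors have inner products of opposite signs with some $d$. Thus $\phi$ determines $a$.

Suppose $a_p>0$, and let $e_p$ be the $p$-th unit vector. The directions $-\frac{a_p}2\mathbf 1$ and $e_p-\frac{a_p}2\mathbf 1$ give opposite signs and differ only in coordinate $p$. So $p$ is not null, and $a$ is a rule.

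Finally, (1) gives $\partial_qg^S(T\mathbf 1)=\sum_{p\cap S=q}\partial_pg(T\mathbf 1)$. Therefore $a(\phi^S)=a(\phi)^S$. ∎

### A.2 Two auxiliary lemmas

The first lemma uses the type classes familiar from information theory. For a word $\omega\in\mathcal A^n$ over a finite alphabet $\mathcal A$, let $\tau(\omega)$ be its vector of letter frequencies.

**Lemma A.1.** *Let $a$ be a probability vector on $\mathcal A$, and let $\delta>0$. For all large $n$, the set $\mathcal W=\{\omega\in\mathcal A^n:\|\tau(\omega)-a\|\le\delta\}$ has the following properties.*

*(W1) There is a word $\omega^*$ such that $\mathcal W$ contains every word differing from $\omega^*$ in at most two positions.*

*(W2) There is a probability vector $\lambda$ on $\mathcal W$ with $\sum_{\omega:\,\omega_i=p}\lambda_\omega=a_p$ for all $i$ and $p$. If $a$ is strictly positive, $\lambda$ can be chosen strictly positive.*

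*Proof.* Put $m=|\mathcal A|$ and take $n\ge\max\{2,\,2(m+2)/\delta\}$. For a probability vector $b$, consider the polytope
$$
\Big\{r:\ \lfloor nb_p\rfloor\le r_p\le\lceil nb_p\rceil,\ \ \textstyle\sum_pr_p=n\Big\}.
$$
It contains $nb$. A vertex has at most one coordinate strictly between its bounds, and its coordinates sum to an integer, so every vertex is integral. Hence $b$ is a convex combination of frequency vectors within distance $m/n$ of $b$.

Take $b=a$, and let $\omega^*$ have one of these frequency vectors. Changing two letters moves the frequencies by at most $2/n$. This proves (W1).

Now let $\|b-a\|\le\delta/2$. Under the uniform distribution on the words with a given frequency vector, every position has that vector as its marginal. Mixing these distributions gives a probability vector $\lambda^b$ on $\mathcal W$ with all marginals equal to $b$. Taking $b=a$ proves the first part of (W2).

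Let $\lambda^0$ be uniform on $\mathcal W$. By symmetry, its marginals equal a common vector $b^0$. If $a$ is strictly positive and $\theta>0$ is small, then $b=(a-\theta b^0)/(1-\theta)$ is a probability vector within $\delta/2$ of $a$. Then $\lambda=\theta\lambda^0+(1-\theta)\lambda^b$ is strictly positive and has marginals $a$. ∎

The second lemma combines two standard devices, monotone extension by a supremum and mollification.

**Lemma A.2.** *Let $E\subset\mathbb R^d$ be compact and nonempty, with no two distinct points comparable. Suppose each point of $E$ has a neighborhood with a $C^\infty$ function that has positive partial derivatives and vanishes on the part of $E$ in that neighborhood. Then some $H\in C^\infty(\mathbb R^d)$ vanishes on $E$ and has positive partial derivatives everywhere.*

*Proof.* Combine finitely many of the local functions $h_\alpha$ into $h=\sum_\alpha\chi_\alpha h_\alpha$, using a smooth partition of unity on $E$. Then $h=0$ on $E$. At points of $E$ we have $\nabla h=\sum_\alpha\chi_\alpha\nabla h_\alpha$, which has positive coordinates.

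Let $\ell(z)$ be the sum of the coordinates of $z$, and let $E_\theta$ be the closed $\theta$-neighborhood of $E$. We claim that $h-\theta\ell$ is order-preserving on $E_\theta$ for some $\theta>0$. Otherwise there are $\theta_\nu\to0$ and points $z_\nu\le z'_\nu$ in $E_{\theta_\nu}$ with
$$
h(z'_\nu)-h(z_\nu)<\theta_\nu\,\ell(z'_\nu-z_\nu).
$$
Along a subsequence, $z_\nu$ and $z'_\nu$ converge to comparable points of $E$, hence to the same point. On a ball around that point, the partial derivatives of $h$ exceed a positive constant. The mean value theorem then contradicts the display.

Fix such a $\theta$. Let $r(z)$ be the maximum of $h-\theta\ell$ over $\{e\in E_\theta:e\le z\}$. If this set is empty, put $r(z)=\min_{E_\theta}(h-\theta\ell)$. The function $r$ is bounded, nondecreasing, and upper semicontinuous, and it equals $h-\theta\ell$ on $E_\theta$.

Let $r_\eta$ be the convolution of $r$ with a nonnegative mollifier of radius $\eta$. It is smooth and nondecreasing, and it converges to $h-\theta\ell$ in $C^1$ on $E_{\theta/2}$ as $\eta\to0$. Choose a smooth $\chi$ that equals $1$ on $E$ and is supported in $E_{\theta/2}$. Put
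$$
H=r_\eta+\theta\ell+\chi\,(h-\theta\ell-r_\eta).
$$
Then $H=h=0$ on $E$. The last term tends to zero in $C^1$. So for small $\eta$, every partial derivative of $H$ is at least $\theta/2$. ∎

### A.3 Uniqueness and exact instability

**Proof of Lemma 4.1.** Write $a=a(\phi)$. In the regular case, let $\mathcal A=\mathcal P_k$. In the smooth case, let $\mathcal A$ be the set of paths with $\partial_pg>0$, so that $a$ is strictly positive on $\mathcal A$. In both cases we regard $g$ as a function on $[0,1]^{\mathcal A}$.

Take $n,\mathcal W,\omega^*,\lambda$ from Lemma A.1. Define $\iota_i:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal W}$ by $(\iota_iw)_\omega=w_{\omega_i}$.

*Step 1: reduction to an interpolation problem.* It suffices to find a regular, respectively smooth, function $G$ on $[0,1]^{\mathcal W}$ such that
$$
\mathbb I(G(\iota_iw)\ge y)=\mathbb I(g(w)\ge y)\qquad\text{for all }i\text{ and all }w\in[0,1]^{\mathcal A}. \tag{6}
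$$
To see this, identify $\mathcal P_{nk}$ with $\mathcal P_k^n$ by intersecting a path with each block. Regard $G$ as a function of all path doses that ignores those outside $\mathcal W$, and let $\psi$ be its table. By (1), equation (6) is property (1) of the lemma.

Every path outside $\mathcal W$ is null. Hence any $b$ as in property (2) satisfies
$$
\frac1n\sum_ib^{S_i}=\sum_{\omega\in\mathcal W}b_\omega\,\tau(\omega).
$$
By convexity, the right side is within $\delta$ of $a$.

*Step 2: the regular case.* For $z\in[0,1]^{\mathcal W}$, let $\underline z^i_p$ and $\overline z^i_p$ be the minimum and maximum of $z_\omega$ over the words in $\mathcal W$ with $\omega_i=p$. Such words exist by (W1). With $\gamma=\sum_p\partial_pg(T\mathbf 1)>0$, put
$$
G^-(z)=\max_ig(\underline z^i),\qquad G^+(z)=\min_ig(\overline z^i),\qquad L(z)=y+\gamma(\lambda\cdot z-T).
$$
Let $G$ be the median of $G^-$, $L$, and $G^+$. It is continuous and nondecreasing.

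Let $z=\iota_jw$. Then $\underline z^j=\overline z^j=w$. For $i\ne j$, property (W1) shows that every pair of letters occurs in positions $i$ and $j$. Hence $\underline z^i=(\min_pw_p)\mathbf 1$ and $\overline z^i=(\max_pw_p)\mathbf 1$. By monotonicity,
$$
G^-(\iota_jw)=G^+(\iota_jw)=g(w). \tag{7}
$$
So $G(\iota_jw)=g(w)$, which gives (6).

By (W2), $a\cdot\underline z^i\le\lambda\cdot z\le a\cdot\overline z^i$. As $z\to T\mathbf 1$, differentiability of $g$ therefore gives
$$
G^-(z)\le L(z)+o(|z-T\mathbf 1|),\qquad G^+(z)\ge L(z)-o(|z-T\mathbf 1|).
$$
Up to this error, two of the three numbers are at most $L(z)$ and two are at least $L(z)$. Thus $G(z)=L(z)+o(|z-T\mathbf 1|)$. So $G$ is differentiable at $T\mathbf 1$ with gradient $\gamma\lambda\ne0$, and its table is regular.

*Step 3: the threshold set in the smooth case.* Let $Z=\{w\in[0,1]^{\mathcal A}:g(w)=y\}$ and $E=\bigcup_i\iota_i(Z)$. Since $g$ is strictly increasing, comparable points of $Z$ are equal.

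Suppose $\iota_iw\le\iota_jw'$ with $w,w'\in Z$. If $i=j$, then $w\le w'$, so $w=w'$. If $i\ne j$, then (W1) gives $\max_pw_p\le\min_pw'_p$. Hence $w=w'$ and this vector is constant, so it equals $T\mathbf 1$.

Thus no two distinct points of $E$ are comparable. Moreover, the compact sets $\iota_i(Z)$ meet only at $T\mathbf 1$.

*Step 4: local functions.* Near a point of $\iota_i(Z)$ other than $T\mathbf 1$, the set $E$ coincides with $\iota_i(Z)$. There we use $g(\pi_iz)-y$, where
$$
(\pi_iz)_p=\frac1{a_p}\sum_{\omega:\,\omega_i=p}\lambda_\omega z_\omega .
$$
This function vanishes on $\iota_i(Z)$ because $\pi_i\iota_i$ is the identity. Its partial derivatives are positive because $\lambda$ is strictly positive.

To treat $T\mathbf 1$, put $Qw=w-(a\cdot w)\mathbf 1$. The gradient of $g$ at $T\mathbf 1$ is proportional to $a$. The implicit function theorem therefore gives a smooth function $\rho$ near $0$ in $\{d:a\cdot d=0\}$, with $\rho(0)=0$ and $D\rho(0)=0$, such that for $w$ near $T\mathbf 1$,
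$$
g(w)=y\iff a\cdot w-T=\rho(Qw).
$$
Let $(R_iz)_p$ be the coordinate of $z$ at the word obtained from $\omega^*$ by putting $p$ in position $i$. Then $R_i\iota_iw=w$. For $j\ne i$, the vector $R_i\iota_jw$ is constant, so $QR_i\iota_jw=0$. Near $T\mathbf 1$, define
$$
h(z)=\lambda\cdot z-T-\sum_{i=1}^n\rho(QR_iz).
$$
We have $h(\iota_jw)=a\cdot w-T-\rho(Qw)$, so $h$ vanishes on $E$ near $T\mathbf 1$. Its gradient at $T\mathbf 1$ is $\lambda$, so its partial derivatives are positive nearby.

*Step 5: extension.* Lemma A.2 now gives a smooth $H$ with positive partial derivatives that vanishes on $E$. Put $G=y+H$.

If $g(w)=y$, then $G(\iota_iw)=y$. If $g(w)>y$, the segment from $\mathbf 0$ to $w$ contains a point $w'\in Z$ with $w'\le w$ and $w'\ne w$. Hence $G(\iota_iw)>y$. If $g(w)<y$, the segment from $w$ to $\mathbf 1$ gives $G(\iota_iw)<y$ in the same way. This proves (6), and the table of $G$ is smooth. ∎

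**Proof of Theorem 4.1.** Apply Lemma 4.1 with $b=s(\psi)$. Each $s(\psi)^{S_i}$ is within $\Delta(s;\phi)$ of $s(\phi)$, and so is their average. Hence $\|s(\phi)-a(\phi)\|\le\Delta(s;\phi)+\delta$. Letting $\delta\to0$ proves (3).

For (4), let $s$ equal $b$ at $\phi$ and equal $a$ at every other table. By Proposition 3.1, every $\psi\ne\phi$ with $\psi^S=\phi$ satisfies $s(\psi)^S=a(\phi)$. So $\Delta(s;\phi)\le\|b-a(\phi)\|$, and (3) gives equality. ∎

**Proof of Corollary 4.1.** Let $b$ be a strictly positive probability vector on $\mathcal P_k$, and let $T\in(0,1)$. The function $g(z)=y+b\cdot z-T$ has a smooth table with $a(\phi)=b$.

For (1), take $b$ uniform. Its distance from every point mass is $1-2^{-k}$.

For (2), we may assume that the finite set $D$ of doses contains $1$. Given $b$, take $T$ so close to $1$ that the table on $D^{\mathcal P_k}$ is $\mathbb I(z=\mathbf 1)$. The rule reports the same vector for all these tables, and some coordinate $p$ of that vector is at most $2^{-k}$. Now let $b_p\to1$.

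In both cases, (3) gives $\sup_\phi\Delta(s;\phi)\ge1-2^{-k}$ for every $k$. ∎

### A.4 Scalar mediators

We use the following theorem of Kalton and Roberts (1983). Let $v$ be a real function on the subsets of a finite set, with $v(\emptyset)=0$. If $|v(A\cup B)-v(A)-v(B)|\le\eta$ for all disjoint $A,B$, then some signed measure $\mu$ satisfies $|v(A)-\mu(A)|\le45\eta$ for all $A$. The case $\eta=0$ is trivial and suffices for uniqueness.

**Proof of Theorem 4.2 (1).** Let $\phi$ have one mediator. Write $\sigma$ and $\alpha$ for the indirect shares under $s$ and $a$. If either path is null, then $\sigma=\alpha$. Otherwise, fix $\delta>0$ and take $\mathcal W$ and the smooth function $G$ from the proof of Lemma 4.1.

For $A\subseteq\mathcal W$, consider the scalar model in which $M:=X$ and $Y$ is $G$ evaluated with $M$ in the coordinates of $A$ and $X$ in the others. Let $v(A)$ be the indirect share that $s$ gives this model. The null-path condition gives $v(\emptyset)=0$ and $v(\mathcal W)=1$.

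For disjoint $A$ and $B$, consider the scalar model
$$
M^1:=X,\quad M^2:=M^1,\quad M^3:=M^1,\quad Y:=G(M^2\text{ on }A,\ M^3\text{ on }B,\ X\text{ elsewhere}).
$$
Only the paths $\emptyset$, $\{1,2\}$, and $\{1,3\}$ can be non-null. So the share through $M^1$ is the sum of the shares through $M^2$ and $M^3$. Keeping only $M^1$, $M^2$, or $M^3$ gives the model for $A\cup B$, $A$, or $B$, respectively. Hence
$$
|v(A\cup B)-v(A)-v(B)|\le3\varepsilon .
$$

The Kalton–Roberts theorem gives a signed measure $\mu$ with $|v-\mu|\le135\varepsilon$. Since $0\le v\le1$, we have
$$
\sum_\omega|\mu_\omega|=\max_A\mu(A)-\min_A\mu(A)\le1+270\varepsilon .
$$

Let $A_i$ be the set of words whose $i$-th letter is the indirect path. By (6), $v(A_i)=\sigma$ for every $i$. Each word lies in a fraction of the sets $A_i$ that is within $\delta$ of $\alpha$. Therefore
$$
\Big|\sigma-\frac1n\sum_i\mu(A_i)\Big|\le135\varepsilon,\qquad
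\Big|\frac1n\sum_i\mu(A_i)-\alpha\mu(\mathcal W)\Big|\le\delta(1+270\varepsilon).
$$
Also $|\mu(\mathcal W)-1|\le135\varepsilon$. Combining these bounds and letting $\delta\to0$ gives $|\sigma-\alpha|\le270\varepsilon$. ∎

**Proof of Theorem 4.2 (2).** Let $\beta_r$ be the supremum of $|s_p(\phi)-a_p(\phi)|$ over scalar tables with $r$ mediators, where $p$ is the path through all of them. Part (1) gives $\beta_1\le270\varepsilon$.

Take any scalar table $\phi$ and any path $p$. Let $J$ be a nonempty set of edges of $p$ such that no other path contains all of $J$. Replace each edge $V_i\to V_j$ in $J$ by $V_i\to D\to V_j$, where the new mediator $D$ copies $V_i$. This gives a scalar table $\psi$, and ignoring the new mediators recovers $\phi$.

Every non-null path of $\psi$ is the subdivision of an original path. Among these, the subdivision $\tilde p$ of $p$ is the only one whose set of original mediators is $p$. It is also the only one that contains all the new mediators. Let $\phi'$ be the table that keeps only the new mediators, and let $p'$ be the path through all of them. Then
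$$
|s_p(\phi)-s_{\tilde p}(\psi)|\le\varepsilon,\qquad|s_{\tilde p}(\psi)-s_{p'}(\phi')|\le\varepsilon .
$$
The same reasoning for the coherent rule $a$ gives $a_p(\phi)=a_{p'}(\phi')$. Hence
$$
|s_p(\phi)-a_p(\phi)|\le\beta_{|J|}+2\varepsilon. \tag{8}
$$

For the path through all $r\ge2$ mediators, take $J$ to be its $r-1$ edges between mediators. This gives $\beta_r\le\beta_{r-1}+2\varepsilon$, so $\beta_r\le(268+2r)\varepsilon$. For an arbitrary path, take $J$ to be all of its $|p|+1$ edges. Then (8) gives the stated bound. ∎

### A.5 Two mediators and binary treatment

**Proof of Proposition 4.1.** For a set $A$ of paths, let $\mathbf 1_A$ be its indicator vector and put
$$
v(A)=\tfrac12\big[\phi(\mathbf 1_A)+1-\phi(\mathbf 1_{A^c})\big].
$$
This is the two-player Shapley value of $A$ against its complement. It is nondecreasing in $A$, and it satisfies $v(\emptyset)=0$ and $v(A^c)=1-v(A)$. Call a path *idle* if the restriction of $\phi$ to the doses $0$ and $1$ does not depend on it. Null paths are idle, and adding an idle path to $A$ does not change $v(A)$.

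With one mediator, give each path $p$ the share $v(\{p\})$. With two mediators, let $A$ and $B$ be the sets of paths through $M$ and through $N$. Coherence asks exactly for a probability vector that gives them the masses $v(A)$ and $v(B)$.

Identify the four paths with the corners of the unit square according to membership in $A$ and $B$. It suffices to show that $(v(A),v(B))$ lies in the convex hull of the non-idle corners. At least one such corner exists. The hull is a point, a side, a diagonal, a triangle, or the square. In every case it is cut out of the square by constraints of two kinds, where $A'\in\{A,A^c\}$ and $B'\in\{B,B^c\}$.

- If both paths in $A'$ are idle, then $A'$ has mass zero, and likewise for $B'$. This holds because $v(A')=v(\emptyset)=0$.
- If the path in $A'\cap B'$ is idle, then the masses of $A'$ and $B'$ sum to at most one. This holds because $v(A')=v(A'\setminus B')\le v(B'^c)=1-v(B')$.

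Choosing one such probability vector for each restricted table defines the rule. ∎

**Proof of Theorem 4.3.** Apply Lemma A.1 to $\mathcal A=\mathcal P_k$ and the vector $b^*$. For $z\in\{0,1\}^{\mathcal W}$, put $\psi(z)=\max_i\phi(\underline z^i)$. This is a binary table. The proof of (7) uses only (W1) and monotonicity, so $\psi(\iota_jw)=\phi(w)$. Step 1 of the proof of Lemma 4.1 then gives both properties.

As in the proof of (3), it follows that $\Delta(s;\phi)\ge\|s(\phi)-b^*\|$ for every $b^*$. By convexity, the largest such distance occurs at a point mass, and it equals $1-\min_ps_p(\phi)$. The instability cannot exceed this value, because each $s(\psi)^S$ is a probability vector. ∎

### A.6 Identification

**Proof of Proposition 5.1.** Let $h$ be continuous with compact support, and put $H(r)=\int_{-\infty}^rh$. Then
$$
\mathbb E\,H(f_j(v_{<j},U_j))=\int h(r)\{1-F_j(r\mid v_{<j})\}\,dr .
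$$
Assumption 5.1 allows differentiation in $v_i$ under both integrals, which gives
$$
\mathbb E\big[h(f_j)\,\partial_if_j\big]=\int h(r)\Big\{-\frac{\partial F_j}{\partial v_i}(r\mid v_{<j})\Big\}\,dr. \tag{9}
$$
The left side integrates $h$ against a finite nonnegative measure. Hence (9) extends to all nonnegative Borel functions $h$.

The derivative $\partial_pg(t\mathbf 1)$ is the product of $\partial_if_j$ over the edges of $p$, evaluated under dose $t$. By independence, we may integrate out $U_{k+1},\dots,U_1$ in turn. We use (9) at the vertices of $p$ and the conditional density at the others. With $v_0=t$, Tonelli's theorem gives
$$
\mathbb E\big[h(Y_t)\,\partial_pg(t\mathbf 1)\big]=\int_{\mathbb R^{k+1}}h(v_{k+1})\prod_j\kappa_j\,dv_1\cdots dv_{k+1}. \tag{10}
$$

For each subject, write $a_p(y)$ for the crossing share at threshold $y$. Since $dY_t/dt=\sum_q\partial_qg(t\mathbf 1)$, the substitution $y=Y_t$ gives
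$$
\int_{Y_0}^{Y_1}h(y)\,a_p(y)\,dy=\int_0^1h(Y_t)\,\partial_pg(t\mathbf 1)\,dt .
$$
Take expectations and apply (10). The two sides of (5) then have the same integral against every such $h$, so they agree for almost every $y$.

Finally, $Y_0$ and $Y_1$ have no atoms, and $a_p(y)\in[0,1]$ is continuous on $(Y_0,Y_1)$. Bounded convergence shows that $\mathrm{PNS}^p_a$ is continuous in $y$. ∎
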